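# On the Dwell Time of Arbitrarily Long Chains and Loops of Excitable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conductance-based neuron with an attracting rest state is contractive when its input spikes are far enough apart. We ask whether they stay far apart in a network. We treat trees and loops of any size, started from rest and made of nearly identical single-synapse neurons. Each neuron answers an isolated impulse with one spike and has a nondegenerate slowest recovery mode. In the limit of sparse inputs, we determine the worst-case loss of dwell time over all inputs and all such networks. It is zero for refractory neurons, an explicit fraction of the subthreshold period for resonant neurons, and infinite for facilitating neurons. In the first two cases, a single dwell time makes spike timings reliable in trees of every depth. The proof rests on a positivity principle for nonlinear recursions that are not monotone.

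## I. Introduction

A neuron is reliable when a repeated stimulus produces the same spike times [2]. Cecconi, Bin, Marconi and Sepulchre [1] explain this property through contraction [3]. They prove that a conductance-based neuron with an attracting rest state forgets its initial condition if its input obeys a dwell-time condition, and they leave networks for future work.

In a network, a dwell time can only be imposed on the external stimulus. Every other train is produced by a neuron, whose latency depends on its past. Each neuron may therefore shorten some intervals slightly, and a long path may use up any initial margin. The network criteria of [4], for FitzHugh–Nagumo models, ask that trajectories spend enough time in a common contraction region. They do not give a condition on the stimulus that works at every network size.

The drift of interspike intervals has long been studied in axons through kinematic approximations, in which a spike feels only its predecessor [5]. Elphick, Meron, Rinzel and Spiegel [6] used them to show that monotone and oscillatory recovery lead to different spike patterns, and our classification of neurons follows this distinction. The terms neglected by such an approximation are small at each step, but the number of steps is unbounded. Rigorous reductions for pulse trains, such as [7], hold as long as the pulses stay separated, which is the property in question here. Separation for all time was proved in [8] for a scalar parabolic equation, using its comparison principle. Conductance-based models have no such principle in general.

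We solve the problem for the exact dynamics of [1], in the sparse regime, for trees and loops of single-synapse neurons. Besides the stability assumption of [1], we require that an isolated impulse trigger one spike and that the slowest recovery mode be nondegenerate. The main result identifies the neurons for which sparse inputs remain sparse at every depth. For these neurons it gives an asymptotically sharp formula for the shortest interval that can ever occur. The guarantee covers arbitrary irregular trains and tolerates a small, different mismatch in every neuron. We deduce reliability in trees with a dwell time and a convergence rate independent of depth, and we obtain a depth-independent bound on small jitter of periodic trains.

The main tool replaces the missing comparison principle. Bounds uniform in the number of steps are classical for monotone difference schemes [9] and for linear schemes with constant coefficients [10]. The recursion for interspike intervals is nonlinear, has infinite memory, and need not be monotone. We show that it nevertheless cannot cross a barrier if it starts at a fixed distance from it.

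## II. Modeling Networks of Excitable Systems

We use the neuron of [1]. Between input impulses, the state $z=(s,x,v)$ obeys

$$
\begin{aligned}
\dot s&=-\alpha s,\qquad \vartheta_i(v)\dot x_i=-x_i+\mu_i(v),\quad i=1,\dots,m,\\
C_{\rm m}\dot v&=-\bar g_{\rm leak}(v-E_{\rm leak})-\sum_k\bar g_k\chi_k(x)(v-E_k)-\bar g_s s(v-E_s).
\end{aligned}\tag{1}
$$

All functions are smooth, $\vartheta_i>0$, $0<\mu_i<1$, and $\chi_k\ge0$ on $[0,1]^m$. An impulse applies the map $S(s,x,v)=(1-e^{-\beta}(1-s),x,v)$. We write (1) as $\dot z=F(z)$, with flow $\varphi$.

Let $\mathcal V$ be a compact interval containing the reversal potentials in its interior. The box $\mathcal Z=[0,1]^{m+1}\times\mathcal V$ is forward invariant, as in [1, Lemma 1].

**Assumption 1.** *The flow has a locally exponentially stable equilibrium $z^*=(0,x^*,v^*)$ that attracts $\mathcal Z$.*

This is the assumption of [1]. Our box is slightly larger, which is harmless because a basin of attraction is open.

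We also use the readout of [1]: a spike is emitted when $v=v_{\rm th}$ and $\dot v\ge\gamma$, where $v_{\rm th}>v^*$ and $\gamma>0$. At impulse times, $\dot v$ is the right derivative.

**Assumption 2.** *A single impulse applied at rest produces exactly one spike, at which $\dot v>\gamma$.*

Let $A=\mathrm DF(z^*)$. We suppose throughout that the eigenvalues of $A$ with largest real part are either one simple real eigenvalue $-\lambda$, in which case we set $\omega=0$, or one simple pair $-\lambda\pm i\omega$ with $\omega>0$.

An *$\varepsilon$-copy* of this nominal neuron is a model of the same form whose constants are within $\varepsilon$ of the nominal ones, and whose functions are within $\varepsilon$ in $C^3$ on $\mathcal Z$. For any neuron, define

$$\Psi(T,z)=\varphi(T,S(z)),\qquad \Psi(\infty,z)=z^*.$$

**Lemma 1.** *There are a ball $\mathcal O$ about $z^*$, a time $\tau_0$, and a smooth latency function $\ell:\mathcal O\to(0,\tau_0)$ with the following properties.*

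*(a) A single impulse applied at $z\in\mathcal O\cap\mathcal Z$ produces exactly one spike, after a delay $\ell(z)$. Moreover, $\Psi(T,\mathcal Z)\subset\mathcal O$ for $T\ge\tau_0$.*

*(b) The map $\Psi-z^*$ and its derivatives up to order two are $O(e^{-\lambda T})$, uniformly on $\mathcal Z$.*

*(c) There is a constant $c$, real if $\omega=0$, such that the recovery curve $r(T)=\ell(\Psi(T,z^*))-\ell(z^*)$ satisfies*

$$r(T)=r_0(T)+o(e^{-\lambda T}),\qquad r_0(T)=\operatorname{Re}\big(c\,e^{(-\lambda+i\omega)T}\big),\tag{2}$$

*and $r'(T)=r_0'(T)+o(e^{-\lambda T})$.*

*(d) Given $0<\nu<\lambda$, all $\varepsilon$-copies with $\varepsilon$ small satisfy Assumption 1, (a), and (b) with $\nu$ in place of $\lambda$, with common constants. As $\varepsilon\to0$, their maps $\Psi$ and $\ell$ converge to the nominal ones uniformly, with two derivatives.*

*Proof.* See Appendix.

**Assumption 3.** *The spectral condition above holds, and $c\ne0$.*

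There are then three types of neuron:

- *refractory*, if $\omega=0$ and $c>0$;
- *facilitating*, if $\omega=0$ and $c<0$;
- *resonant*, if $\omega>0$.

A distant earlier spike delays the next one in the first case and advances it in the second. In the third case, the effect alternates with the distance.

A train $\{t_n\}$ has *dwell time* $\tau$ if all intervals $T_n=t_n-t_{n-1}$ are at least $\tau$. We set $T_n=\infty$ when $t_n$ or $t_{n-1}$ does not exist, so that $T_n$ is defined for all $n\in\mathbb Z$. Suppose that a resting neuron receives a train with dwell time $\tau_0$, and let $z_n$ be its state just before $t_n$. By Lemma 1, its output $\{t_n^+\}$ is given exactly by

$$z_n=\Psi(T_n,z_{n-1}),\qquad t_n^+=t_n+\ell(z_n),\qquad T_n^+=T_n+\ell(z_n)-\ell(z_{n-1}).\tag{3}$$

A *network* consists of a root neuron, which receives the external input, and finitely many neurons reachable from it, each with exactly one presynaptic neuron. Connections may have arbitrary fixed delays.

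If the root has no presynaptic neuron, the network is a *tree*. An input to a tree is *$\tau$-admissible* if it has dwell time $\tau$. A *chain* is a tree without branching.

The root may instead have one presynaptic neuron, whose spikes are merged with the input. It then lies on a *loop*. Let $\Theta$ be the time that one spike takes to go around the resting loop. In this case an input is *$\tau$-admissible* if it is a finite train $t_1<\dots<t_k$ with dwell time $\tau$ and $t_k+\tau\le t_1+\Theta$.

## III. Dwell-Time Properties of Networks

The following quantity measures how much of the input's dwell time survives in a network of unknown size.

**Definition 1 (Network dwell time).** *The number $\tau_\infty(\tau)$ is the largest dwell time common to all trains, including the input, in all networks of nominal neurons started from rest with a $\tau$-admissible input.*

To compute it, consider the points at which $r_0$ is at least as large as all its later values, as in F. Riesz's rising sun lemma:

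$$\Lambda=\{T\in\mathbb R:\ r_0(T)\ge r_0(T')\ \text{for all }T'\ge T\},\qquad B(\tau)=\sup\big(\Lambda\cap(-\infty,\tau]\big).$$

For a refractory neuron, $\Lambda=\mathbb R$ and $B(\tau)=\tau$. For a facilitating neuron, $\Lambda$ is empty. For a resonant neuron, $\Lambda$ is the union of the intervals $[\hat T,\hat T+\Delta]$, where $\hat T$ runs over the local maxima of $r_0$. Here $\Delta$ is the unique solution in $(0,\pi/\omega)$ of

$$e^{-\lambda\Delta}\Big(\cos\omega\Delta+\frac\lambda\omega\sin\omega\Delta\Big)=e^{-2\pi\lambda/\omega},\tag{4}$$

which expresses that $r_0(\hat T+\Delta)$ equals the next local maximum.

**Theorem 1 (Dwell time independent of network size).** *Let Assumptions 1–3 hold.*

*(a) Suppose that the neuron is refractory or resonant, and let $\delta>0$. For every sufficiently large $\tau$,*

$$B(\tau-\delta)-\delta\ \le\ \tau_\infty(\tau)\ \le\ B(\tau+\delta)+\delta.\tag{5}$$

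*The lower bound is robust: there is $\varepsilon=\varepsilon(\delta,\tau)>0$ such that it holds for every train in every network of $\varepsilon$-copies started from rest with a $\tau$-admissible input. In these networks, every neuron answers each impulse with exactly one spike.*

*(b) Suppose that the neuron is facilitating. There is $\tau_1$ such that two impulses at any distance $T\ge\tau_1$ come closer than $\tau_1$ within $O(e^{\lambda T})$ layers of a resting nominal chain. Hence $\tau_\infty(\tau)\le\tau_1$ for every $\tau$.*

*Proof.* See Appendix.

Since $\sup_\tau(\tau-B(\tau))=2\pi/\omega-\Delta$ in the resonant case, letting $\delta\to0$ gives the worst-case loss.

**Corollary 1.** *Under Assumptions 1–3,*

$$
\limsup_{\tau\to\infty}\big(\tau-\tau_\infty(\tau)\big)=
\begin{cases}
0&\text{for a refractory neuron,}\\
2\pi/\omega-\Delta&\text{for a resonant neuron,}\\
\infty&\text{for a facilitating neuron.}
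\end{cases}
$$

In the resonant case, the loss depends only on the slowest eigenvalues at rest.

The role of $\Lambda$ is visible in the kinematic approximation $T_n^+\approx T_n+r(T_n)-r(T_{n-1})$. If $r(b)\ge r(T)$ for all $T\ge b$, this approximation cannot push an interval below $b$.

That argument fails for the exact recursion (3). When $T_n=T_{n-1}=b$, the leading terms cancel, and the sign of $T_n^+-b$ is decided by older spikes. Nothing in our assumptions fixes that sign. The next lemma shows that these effects do not accumulate. In it, $w_n^j$ stands for the truncated distance of interval $n$ from the barrier at layer $j$.

**Lemma 2 (Positivity without monotonicity).** *For every $K\ge2$ there is $\eta_0>0$ with the following property. Let $0<a\le\eta\le\eta_0$. Let $w^0,\dots,w^J\in[0,1]^{\mathbb Z}$ with $w^0\equiv1$, and let $w^{J+1}\in\mathbb R^{\mathbb Z}$. Suppose that for each $j\le J$ there are real numbers $p_k^j$, independent of $n$, with*

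$$|p_0^j-1|\le Ka,\qquad a/K\le p_1^j\le Ka,\qquad |p_k^j|\le a\eta^{k-1}\quad(k\ge2),\tag{6}$$

*such that, for all $n$,*

$$w_n^{j+1}\ge(1-Ka)w_n^j+\frac aK w_{n-1}^j-a\sum_{k\ge2}\eta^{k-1}w_{n-k}^j,\tag{7}$$

$$\Big|w_n^{j+1}-\sum_{k\ge0}p_k^jw_{n-k}^j\Big|\le Ka\sum_{k\ge0}\eta^{(k-1)_+}(w_{n-k}^j)^2.\tag{8}$$

*Then $w_n^{J+1}>0$ for all $n$.*

*Proof.* See Appendix.

The essential point is that $\eta_0$ does not depend on $J$. A value very close to zero forces the solution to have been small on a large region of earlier layers. On that region the recursion is almost linear. The product of many linear steps has a positive kernel in the relevant range, even if a single step does not.

All three types occur, and they occur arbitrarily close to one another.

**Proposition 1.** *Consider any neuron satisfying Assumptions 1 and 2. Neurons of each of the three types, satisfying Assumptions 1–3, can be obtained from it by adding one ionic current with at most two gates and arbitrarily small maximal conductance, together with an arbitrarily small change of the leak.*

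*Proof.* See Appendix.

An elementary starting point is a passive membrane with $E_s>E_{\rm leak}$. Its impulse response has a single maximum, so both assumptions hold for a threshold below that maximum and a small $\gamma$.

## IV. Event Reliability at Every Depth

Theorem 1 concerns networks started from rest. Other initial states may generate extra spikes that violate the dwell time. In a tree, their effect is transient.

**Theorem 2 (Reliability of trees).** *Let Assumptions 1–3 hold, with a refractory or resonant neuron, and let $0<\nu<\lambda$. There are $\tau,\varepsilon>0$ such that the following holds for every tree of $\varepsilon$-copies and every infinite input in $[0,\infty)$ with dwell time $\tau$.*

*Let $t_n$ be the spike times of any given neuron when the tree starts from rest. For arbitrary initial states in $\mathcal Z$, all but finitely many spikes of that neuron can be indexed as $\tilde t_n$, $n\ge n_0$, with*

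$$|\tilde t_n-t_n|=O(e^{-\nu t_n}).$$

*Proof.* See Appendix.

The dwell time, the mismatch tolerance and the rate do not depend on the tree. The length of the transient and the prefactor may depend on it.

We next consider persistent errors in the input times. Bounding them independently of depth is a form of string stability [11]. Here we use trains indexed by all of $\mathbb Z$ and their steady responses. These are defined by the unique solution of (3) in $\mathcal Z$, which exists because $\Psi(T,\cdot)$ is a contraction for large $T$.

Let $\bar t_n^j$ be the response at layer $j$ of a chain to the periodic input $\bar t_n^0=nT$. Let $t_n^j$ be the response to an input with jitter $\sigma=\sup_n|t_n^0-nT|$.

**Theorem 3 (Jitter of periodic trains).** *Let Assumptions 1–3 hold, and let $\delta\in(0,1)$. There is $\sigma_0>0$ such that the following holds for all sufficiently large $T$.*

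*(a) If $r_0'(T)\le-\delta e^{-\lambda T}$, there is $\varepsilon>0$ such that every chain of $\varepsilon$-copies satisfies*

$$\sup_{j,n}|t_n^j-\bar t_n^j|\le(1+\delta)\sigma\qquad\text{whenever }\sigma\le\sigma_0.$$

*(b) If $r_0'(T)\ge\delta e^{-\lambda T}$, there is $\sigma_1>0$ such that some inputs with arbitrarily small jitter produce an error of at least $\sigma_1$ at some depth of a nominal chain.*

*Proof.* See Appendix.

Thus small jitter stays small at all long periods exactly when the neuron is refractory. For a resonant neuron, stable and unstable bands of periods alternate. Theorem 1 keeps the spikes apart even in the unstable bands.

## V. Discussion

### A. Spike pairs vs spike trains

A pair of spikes evolves by $T\mapsto T+r(T)$. This map is increasing for large $T$, so the pair never crosses a zero of $r$. The stable zeros are the locking distances of kinematic theory [6].

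These distances do not give the worst case. In a resonant chain, each interval of $\Lambda$ ends while $r_0$ is still positive, before the next zero. The proof of (5) shows that a long train of maximally delayed spikes pushes its last interval past the locking distance, down to that endpoint. A dwell time certified on pairs alone would therefore be too optimistic.

### B. Open vs closed loops

A tree of refractory or resonant neurons forgets its initial state under sparse input. A loop of the same neurons has a permanent memory. By Theorem 1, any number $k\le\Theta/\tau$ of spikes can be loaded into it, and exactly $k$ spikes then circulate forever. The admissible density and mismatch do not deteriorate as the loop grows.

Each neuron of the loop receives a train for which it is contractive, by [1, Theorem 2], while the loop as a whole sustains its own activity. Proposition 1 shows that contraction of the neurons cannot by itself guarantee that the trains stay sparse. An arbitrarily weak current preserves contraction and can change the type.

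## VI. Conclusions

Under Assumptions 1–3, arbitrarily long dwell times can be maintained throughout trees and loops of any size if and only if the neuron is not facilitating. The surviving dwell time is then given by (5), and spike timings in trees are reliable with a rate independent of depth.

The results are asymptotic in the dwell time, and we have not computed how large it must be. We have not determined the type of the classical Hodgkin–Huxley parameter set. In the facilitating case, we prove that trains leave the sparse regime, which need not imply that they become unreliable. Neurons with several presynaptic partners, and jitter bounds around irregular trains, remain open.

## Appendix

The letter $C$ denotes positive constants that may increase from line to line.

### Proof of Lemma 1

(b) By [1, Lemma 2], $\varphi(t,z)\to z^*$ exponentially and uniformly on $\mathcal Z$. Hence $\mathrm DF(\varphi(t,z))-A$ is integrable in $t$, uniformly in $z$. Since $\|e^{At}\|\le Ce^{-\lambda t}$, Grönwall's inequality bounds the transition matrix of the variational equation from $t'$ to $t$ by $Ce^{-\lambda(t-t')}$.

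This bounds $\mathrm D_z\varphi$ and, by convexity of $\mathcal Z$, also $\varphi-z^*$. The second derivative in $z$ solves the variational equation with a forcing term $O(e^{-2\lambda t})$. Time derivatives follow from $\partial_t\varphi=F(\varphi)$. As $S$ is affine, (b) follows.

(a) The set of states at which the readout fires is closed and does not contain $z^*$. The orbit of $S(z^*)$ meets it once, with $\dot v>\gamma$. Nearby orbits are close to this orbit uniformly in time, so they can meet the set only near that crossing. There, the implicit function theorem gives exactly one spike, with a smooth latency. Now take $\tau_0$ large and use (b).

(c) The function $y(t)=\Psi(t,z^*)-z^*$ solves $\dot y=Ay+f(t)$ with $f(t)=O(e^{-2\lambda t})$. Let $\Pi$ be the spectral projection onto the leading eigenspace, and put

$$h=\Pi y(0)+\int_0^\infty e^{-At}\Pi f(t)\,dt.\tag{9}$$

Variation of constants gives $y(t)=e^{At}h+o(e^{-\lambda t})$, and therefore $\dot y(t)=Ae^{At}h+o(e^{-\lambda t})$. This proves (c), with $r_0(T)=\mathrm D\ell(z^*)e^{AT}h$.

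(d) Choose $t_*>0$ with $\sup_{\mathcal Z}\|\mathrm D_z\varphi(t_*,\cdot)\|<e^{-\nu t_*}$. This inequality and the invariance of $\mathcal Z$ persist for $\varepsilon$-copies. Their time-$t_*$ maps are thus contractions of $\mathcal Z$, whose unique fixed points are equilibria close to $z^*$. Their transition matrices are $O(e^{-\nu(t-t')})$, and (b) follows as before.

Continuous dependence on bounded time intervals, together with this uniform decay, gives the convergence of $\Psi$. The proof of (a) then applies uniformly and gives the convergence of $\ell$. ∎

### Proof of Lemma 2

In this proof, $C$ depends only on $K$. We will choose $\rho\in(0,1/2)$ small in terms of $K$. We then set $\theta=\rho^2/(16K)$ and finally choose $\eta_0\le\theta^2/(4K)$ small. In particular, $a\le\rho^2$ and $Ka\le1/2$.

*Step 1: smoothing.* For $j\le J$ define

$$W_n^j=\sum_{i\ge0}\theta^iw_{n-i}^j\in[0,2].$$

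At each layer, $w_n=W_n-\theta W_{n-1}$, and $W_{n-k}\le\theta^{1-k}W_{n-1}$ for $k\ge1$. Hence

$$\sum_{k\ge2}\eta^{k-1}W_{n-k}\le\frac{2\eta}{\theta}W_{n-1}\le\frac{\theta}{2K}W_{n-1}.\tag{10}$$

Summing (7) with weights $\theta^i$ gives, for $j<J$,

$$W_n^{j+1}\ge(1-Ka)W_n^j+\frac a{2K}W_{n-1}^j.\tag{11}$$

In particular, $W_n^J\ge e^{-2KaJ}>0$.

Let $P_j$ denote convolution with $(p_k^j)_{k\ge0}$. Summing (8) gives

$$W^{j+1}=P_jW^j+E^j,\qquad |E_n^j|\le3Ka\sum_{k\ge0}\theta^{(k-1)_+}(w_{n-k}^j)^2.\tag{12}$$

Since $w\le1$, we have $|E_n^j|\le3Ka(W_n^j+W_{n-1}^j)$. Together with (6) and (10), this yields

$$W_n^{j+1}\le W_n^j+5Ka\,(W_n^j+W_{n-1}^j).\tag{13}$$

It suffices to prove that

$$\theta W_{n-1}^J\le\tfrac12W_n^J\qquad\text{for all }n.\tag{14}$$

Indeed, (14) implies $w_n^J\ge\frac12W_n^J>0$ and $w_n^J\ge\theta W_{n-1}^J$. Then (7) and (10) give

$$w_n^{J+1}\ge\Big(\frac12-\frac a{2K}\Big)w_n^J>0.$$

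By translation, take $n=0$, and write $X=W_0^J$. If $X\ge\rho$, then (14) follows from $2\theta\le\rho/2$. Otherwise, let $N\ge1$ be the integer with

$$\rho^{N+1}\le X<\rho^N.$$

We use the weighted sums $\|f\|_q=\sum_{k\ge0}q^k|f_{-k}|$.

*Step 2: the solution was small on many layers.* Put $L=\lceil2K\rho N/a\rceil$, so that $N\le L\le3K\rho N/a$. From $e^{-2KaJ}\le X<\rho^N$ we get $J\ge N\ln(1/\rho)/(2Ka)$. Thus $L\le J$ if $\rho$ is small.

For $1\le k\le N$,

$$\binom Lk\Big(\frac a{2K}\Big)^k\ge\Big(\frac{La}{2Kk}\Big)^k\ge\rho^k.$$

Iterating (11) over $L$ layers therefore gives

$$X\ge e^{-2KaL}\sum_{k=0}^N\rho^kW_{-k}^{J-L}.$$

The terms with $k>N$ contribute at most $4\rho^{N+1}\le4X$ to $\|W^{J-L}\|_\rho$. Hence $\|W^{J-L}\|_\rho\le e^{CN}X$.

By (13), each layer multiplies this weighted sum by at most $1+10Ka/\rho$. Since $aL/\rho\le3KN$,

$$\|W^j\|_\rho\le e^{CN}X,\qquad J-L\le j\le J.\tag{15}$$

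*Step 3: linearization on a shorter window.* Put $L'=\lceil\rho^2N/a\rceil$. Then $L'\le L$ and $\rho^2N\le aL'\le2\rho^2N$. By (6),

$$\sum_k|p_k^j|\rho^{-2k}\le1+3Ka\rho^{-2}.$$

The left side bounds the gain of $P_j$ for $\|\cdot\|_{\rho^2}$, and it is submultiplicative under convolution. Any product of at most $L'$ of these operators thus has gain at most $e^{6KN}$. Moreover, the kernel $(g_k)$ of $G=P_{J-1}\cdots P_{J-L'}$ satisfies

$$|g_k|\le e^{6KN}\rho^{2k}.\tag{16}$$

From (12) and $\theta\le\rho^2/2$ we obtain

$$\|E^j\|_{\rho^2}\le9Ka\rho^{-2}\sum_{k\ge0}\rho^{2k}(w_{-k}^j)^2\le9Ka\rho^{-2}\|W^j\|_\rho^2.$$

Summing these errors over the $L'$ layers and using (15) gives

$$W^J=GW^{J-L'}+R,\qquad\|R\|_{\rho^2}\le e^{CN}X^2\le e^{CN}\rho^NX.\tag{17}$$

*Step 4: positivity of the kernel up to order $N$.* We claim that

$$g_k\ge4\theta g_{k-1}>0,\qquad1\le k\le N.\tag{18}$$

Write $\sum_kp_k^j\zeta^k=p_0^j(1+u_j(\zeta))$. On the disc $|\zeta|\le1/(8K\eta)$, (6) gives $|u_j(\zeta)|\le4Ka|\zeta|\le1/2$. Hence $\log(1+u_j)$ is analytic there, with modulus at most $8Ka|\zeta|$.

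By Cauchy's estimate, its $k$th Taylor coefficient has modulus at most $8Ka(8K\eta)^{k-1}$. Its first coefficient is $p_1^j/p_0^j\ge a/(2K)$. Adding the logarithms of the $L'$ factors, we get

$$\sum_kg_k\zeta^k=g_0\exp\Big(\sum_{i\ge1}Q_i\zeta^i\Big),$$

where

$$g_0>0,\qquad Q_1\ge\frac{\rho^2N}{2K}=8\theta N,\qquad|Q_i|\le16K^2(8K\eta)^{i-1}Q_1.$$

Differentiation gives $kg_k=\sum_{i=1}^kiQ_ig_{k-i}$. This is the classical recursion for compound Poisson laws [12], here with signed weights.

Let $k\le N$, and assume (18) for smaller indices. Then $0<g_{k-i}\le(4\theta)^{1-i}g_{k-1}$ for $1\le i\le k$, so

$$kg_k\ge Q_1g_{k-1}\Big(1-16K^2\sum_{i\ge2}i\,(2K\eta/\theta)^{i-1}\Big)\ge\tfrac12Q_1g_{k-1}\ge4\theta Ng_{k-1},$$

provided that $\eta_0$ is small in terms of $K$ and $\theta$. This proves (18) by induction.

*Step 5: conclusion.* With $g_{-1}=0$, (17) gives

$$W_0^J-4\theta W_{-1}^J=\sum_{k\ge0}(g_k-4\theta g_{k-1})W_{-k}^{J-L'}+R_0-4\theta R_{-1}.$$

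The terms with $k\le N$ are nonnegative by (18). Since $4\theta\le\rho^2$, (15) and (16) bound the rest of the sum in modulus by

$$2e^{6KN}\sum_{k>N}\rho^{2k}W_{-k}^{J-L'}\le e^{CN}\rho^NX.$$

Also, $|R_0-4\theta R_{-1}|\le\|R\|_{\rho^2}$. Altogether,

$$X-4\theta W_{-1}^J\ge-(e^C\rho)^NX,$$

where $C$ depends only on $K$. Choosing $\rho\le e^{-C}$ gives $4\theta W_{-1}^J\le2X$, which is (14). ∎

### An expansion of the latency

From now on, constants may depend on the nominal neuron and on a fixed $\delta\in(0,1)$. Let $b$ be large, and put $a=e^{-\lambda b}$. By Lemma 1, we can choose $\varepsilon=\varepsilon(b)$ so that every $\varepsilon$-copy satisfies

$$|\Psi-z^*|+|\mathrm D\Psi|+|\mathrm D^2\Psi|\le Ca\qquad\text{on }[b-1,\infty)\times\mathcal Z.\tag{19}$$

We can also require that its recovery curve be within $a^2$ of the nominal one in $C^1[b-1,\infty)$. The symbols $\Psi,\ell,z^*,r$ now refer to the copy under consideration.

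Let $\bar z$ be the fixed point of the contraction $\Psi(b,\cdot)$. With partial derivatives evaluated at $(b,\bar z)$, define $d_k=\mathrm D\ell(\bar z)\Psi_z^k\Psi_T$. By (19) and $|\bar z-z^*|\le Ca$,

$$|d_k|\le(Ca)^{k+1},\qquad d_0=r'(b)+O(a^2).$$

Set

$$p_0=1+d_0,\qquad p_k=d_k-d_{k-1}\quad(k\ge1).\tag{20}$$

Then $\sum_kp_k=1$. If $r'(b)\le-a/C$ and $b$ is large, these coefficients satisfy (6) with $\eta=\sqrt a$ and with $K$ independent of $b$.

**Lemma 3.** *Let $T_n\in[b-\delta,\infty]$ and $z_n=\Psi(T_n,z_{n-1})\in\mathcal Z$ for $n\in\mathbb Z$. Put $u_n=\min\{T_n-b,\delta\}$. Then*

$$|z_n-\bar z|\le\sum_{k\ge0}(Ca)^{k+1}|u_{n-k}|,\tag{21}$$

$$\Big|\ell(z_n)-\ell(\bar z)-\sum_{k\ge0}d_ku_{n-k}\Big|\le\sum_{k\ge0}(Ca)^{k+1}u_{n-k}^2.\tag{22}$$

*Proof.* The bounded sequence $y_n=z_n-\bar z$ satisfies

$$|y_n|\le Ca(|u_n|+|y_{n-1}|),\qquad|y_n-\Psi_Tu_n-\Psi_zy_{n-1}|\le Ca(u_n^2+|y_{n-1}|^2).$$

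For $T_n\le b+\delta$, these follow from (19) and Taylor's formula. Otherwise $u_n=\delta$, and they hold because both left sides are $O(a)$.

Iterating the first inequality gives (21). By Cauchy–Schwarz, (21) implies $|y_n|^2\le\sum_k(Ca)^{k+1}u_{n-k}^2$. Iterating the second inequality then gives

$$\Big|y_n-\sum_k\Psi_z^k\Psi_Tu_{n-k}\Big|\le\sum_k(k+1)(Ca)^{k+1}u_{n-k}^2.$$

Absorb the factor $k+1\le2^k$ into $C$, and use $\ell(z_n)-\ell(\bar z)=\mathrm D\ell(\bar z)y_n+O(|y_n|^2)$. ∎

### Proof of Theorem 1

*Choice of the barrier.* It suffices to prove the lower bound with $2\delta$ in place of $\delta$, for small $\delta$. In the resonant case, assume $2\delta<\Delta$. Choose $b$ with

$$|b-B(\tau-2\delta)|\le\delta,\qquad[b-\delta,b+\delta]\subset\Lambda.$$

Then $b+\delta\le\tau$, and $b\to\infty$ as $\tau\to\infty$. We show that all intervals stay above $b$.

As $b$ varies, the functions $f_b(t)=e^{\lambda b}r_0(b+t)$ range over a compact subset of $C^1[0,\infty)$. Indeed, $f_b$ is independent of $b$ in the refractory case and periodic in $b$ in the resonant case. Each of them satisfies $f_b'(0)<0$ and $f_b(t)<f_b(0)$ for $t\in(0,\infty]$. Compactness and Lemma 1(c) give, for large $b$,

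$$r'(b)\le-\frac aC,\qquad r(b)-r(T)\ge\frac aC\min\{T-b,\delta\}\quad(b\le T\le\infty).\tag{23}$$

By our choice of $\varepsilon$, this also holds for all $\varepsilon$-copies.

*One layer.* Suppose that a neuron receives intervals $T_n\ge b$. Set

$$w_n=\min\{1,(T_n-b)/\delta\}=u_n/\delta,$$

and define $w_n^+$ in the same way from $T_n^+$. We verify (7) and (8), with the coefficients (20), with $\eta=\sqrt a$, and with $K$ independent of $b$.

By (3) and (19), $|w_n^+-w_n|\le Ca$. By (20), also $|\sum_kp_kw_{n-k}-w_n|\le Ca$. If $w_n>1/2$, these bounds imply (7) and (8) for $K$ large.

If $w_n\le1/2$, no truncation occurs, and

$$w_n^+=w_n+\big(\ell(z_n)-\ell(z_{n-1})\big)/\delta.$$

Subtracting (22) at $n-1$ from (22) at $n$ gives (8). For (7), write $\mathcal L=\ell\circ\Psi$ and decompose

$$
\begin{aligned}
\ell(z_n)-\ell(z_{n-1})={}&[\ell(z_n)-\ell(\bar z)]+[\mathcal L(b,\bar z)-\mathcal L(T_{n-1},\bar z)]\\
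&+[\mathcal L(T_{n-1},\bar z)-\mathcal L(T_{n-1},z_{n-2})].
\end{aligned}
$$

By (21), the first bracket is at least $-\sum_{k\ge0}(Ca)^{k+1}w_{n-k}$. By (19) and (21), the third is at least $-\sum_{k\ge2}(Ca)^kw_{n-k}$.

The function $\mathcal L(\cdot,\bar z)-\mathcal L(\cdot,z^*)$ and its derivative are $O(a^2)$. The second bracket is therefore $r(b)-r(T_{n-1})+O(a^2w_{n-1})$, which is at least $aw_{n-1}/C$ by (23). Adding the three bounds proves (7) for small $a$.

*Trees.* Every neuron of a tree lies at the end of a chain. Let $w^j$ correspond to the train after $j$ layers of that chain. Fixed delays do not affect intervals, and $w^0\equiv1$ because $\tau\ge b+\delta$.

Take $b$ so large that $b\ge\tau_0+1$ and $\sqrt a\le\eta_0(K)$. If $w^0,\dots,w^J$ are nonnegative, then (3) and the preceding estimates apply to the first $J+1$ neurons. Lemma 2, which allows the coefficients to depend on the layer, gives $w^{J+1}>0$. By induction, all intervals exceed $b$, and each impulse produces exactly one spike.

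*Loops.* Let the loop have $M$ neurons, and let $\mathcal I$ be the input. We unroll the loop. Set $\mathcal I^0=\mathcal I$. Let $\mathcal I^{j+1}$ be the delayed output of the next neuron on the loop when it is driven from rest by $\mathcal I^j$. Whenever $M$ divides $j+1$, we also prepend $\mathcal I$ to this output. Existing spikes keep their indices, and the prepended spikes receive lower ones.

Each lap begins with the spike $t_1$, which returns at $t_1+\Theta$. By admissibility, prepending $\mathcal I$ only replaces some infinite intervals with intervals of length at least $\tau$. It therefore leaves $w$ unchanged. The same induction applies, and all intervals of every $\mathcal I^j$ exceed $b$.

The map (3) sends initial segments of a train to initial segments of its output. Hence $\mathcal I^{iM}$ is an initial segment of $\mathcal I^{(i+1)M}$ for every $i$. The union of these trains equals $\mathcal I$ together with its own image around the loop. By causality, it is the train that the root receives in closed loop.

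A neuron outside the loop is covered by the same argument, along a path that makes $i$ laps and then exits, with $i$ arbitrary. This proves the lower bound in (5) and its robustness.

*Upper bound.* Since $\tau_\infty(\tau)\le\tau$, we may assume that $b_-=B(\tau+\delta)$ satisfies $b_-+\delta<\tau$. The neuron is then resonant. The component of $\mathbb R\setminus\Lambda$ containing $\tau$ is an interval $(b_-,\hat T)$, where $\hat T>\tau+\delta$ is a local maximum of $r_0$.

Now put $a=e^{-\lambda\tau}$. We have $r_0<r_0(\hat T)$ on this component, and all components are equivalent up to translation and scaling of $r_0$. By (2), there is $c_1>0$ such that, for large $\tau$,

$$r(T)-r(\hat T)\le-2c_1a\qquad\text{on }[b_-+\delta,\hat T-\delta].\tag{24}$$

Let $L=\lceil2\pi/(\omega c_1a)\rceil$. Feed a nominal chain with the finite train whose intervals are

$$T_2=\dots=T_{L+1}=\hat T,\qquad T_{L+2}=\tau.$$

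By the lower bound, all intervals remain above $\tau-C$. In this range $|r'|\le Ca$, and (3) and Lemma 1(b) give

$$T_n^{j+1}=T_n^j+r(T_n^j)-r(T_{n-1}^j)+O(a^2).$$

For $j<L$, let $e_j=\max_{j+2\le n\le L+1}|T_n^j-\hat T|$. Then $e_0=0$ and $e_{j+1}\le(1+Ca)e_j+Ca^2$. Since $aL$ is bounded, $e_j=O(a)$.

Consequently $r(T_{L+1}^j)=r(\hat T)+O(a^2)$ for $j<L$. By (24), the last interval decreases by at least $c_1a$ per layer while it lies in $[b_-+\delta,\hat T-\delta]$. This range is shorter than $2\pi/\omega$. The last interval therefore falls below $b_-+\delta$ within $L$ layers, which completes the proof of (a).

*Facilitating neurons.* Choose $\tau_1\ge\tau_0$ such that $r(T)\le-\frac12|c|e^{-\lambda T}$ for $T\ge\tau_1$. For a pair of impulses, (3) reduces to $T\mapsto T+r(T)$. While it is above $\tau_1$, an interval of length $T'$ thus loses one unit within $Ce^{\lambda T'}$ layers. Summing this geometric bound proves (b). ∎

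### Proof of Proposition 1

Let $v(t)$ be the response of the given neuron to an impulse at time $0$, with $v(t)=v^*$ for $t<0$. Let $\ell_0$ be its spike time. Let $\Phi(t,t')$ be the voltage-to-voltage entry of the transition matrix along this response, and let $H(p)$ be the corresponding entry of $(pI-A)^{-1}$. Assumption 2 forces $E_s\ne v^*$.

With $\mu(y)=1/(1+e^{-y})$, define

$$I_1(\kappa)=\int_0^\infty e^{\kappa t}\big(\mu(v(t))-\mu(v^*)\big)\,dt,\qquad I_2(\kappa)=\int_{-\infty}^{\ell_0}e^{-\kappa t}\,\Phi(\ell_0,t)\,(v(t)-E_s)\,dt.$$

For $\kappa>0$ below the decay rate of $A$, the functions $I_1(\kappa)$, $I_2(\kappa)$ and $H(-\kappa)$ are analytic. None vanishes identically, since the first two are Laplace transforms of nonzero functions and the third is a nonzero rational function. Fix $\kappa$ at which all three are nonzero.

For $g\ge0$, $d>0$ and $\varsigma=\pm1$, add the gates

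$$\dot\xi_1=\kappa(\mu(v)-\xi_1),\qquad\dot\xi_2=(\kappa+gd)(\mu(v)-\xi_2)$$

and the current $4g\,\mu\big(\varsigma(\xi_1-\xi_2)\big)(v-E_s)$. Subtract $2g(v-E_s)$ from the leak, so that the resting voltage is unchanged. In the one-gate version, replace $\xi_2$ with the constant $\mu(v^*)$.

At $g=0$, the model is a cascade that satisfies Assumptions 1 and 2. Its leading eigenvalue $-\kappa$ is semisimple, and the eigenspace consists of the new gate directions. The proof of Lemma 1 uses only semisimplicity, so both assumptions persist for small $g$.

The corresponding spectral subspace $Y_g$ is a graph over the new gate directions and depends smoothly on $g$. The vector $h$ in (9), with $\Pi$ the projection onto $Y_g$, is continuous in $g$ by dominated convergence. At $g=0$, each of its new gate components equals $\kappa I_1(\kappa)\ne0$.

Take the vector of $Y_g$ with new gate components $(y_1,y_2)$, where $y_2=0$ in the one-gate version. To first order in $g$, the variational solution through it injects the outward current $g\varsigma(y_1-y_2)e^{-\kappa t}(v(t)-E_s)$ on $(-\infty,\ell_0]$. The derivative of the latency along this vector is therefore

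$$\frac{g\varsigma I_2(\kappa)}{C_{\rm m}\dot v(\ell_0)}\,(y_1-y_2)+O(g^2).\tag{25}$$

With one gate, the leading eigenvalue is real and simple, and

$$c=\frac{g\varsigma\kappa I_1(\kappa)I_2(\kappa)}{C_{\rm m}\dot v(\ell_0)}+o(g).$$

The two signs of $\varsigma$ give a refractory and a facilitating neuron.

With two gates, the eigenvalues near $-\kappa$ solve

$$(p+\kappa)(p+\kappa+gd)=-g^2d\,\varsigma\,\mu'(v^*)(E_s-v^*)\,pH(p)/C_{\rm m}.$$

Choose $d$ and $\varsigma$ so that $d=-\varsigma\kappa\mu'(v^*)(E_s-v^*)H(-\kappa)/C_{\rm m}>0$. Substituting $p=-\kappa+gq$ gives $q^2+dq+d^2=O(g)$. The leading eigenvalues thus form a simple nonreal pair for small $g>0$.

Since $h\ne0$, its orbit under the linearized flow spans the plane $Y_g$. By (25), the derivative of the latency does not vanish on this plane. Hence $c\ne0$, and the neuron is resonant. ∎

### Proof of Theorem 2

Apply Lemma 1(d) with a rate between $\nu$ and $\lambda$. This gives $\tau_2\ge\tau_0+1$ such that, for all sufficiently close copies,

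$$|\mathrm D\Psi(T',z)|\le\tfrac12e^{-\nu T}\qquad\text{whenever }T\ge\tau_2,\ T'\ge T-1.$$

By Theorem 1, choose $\tau$ and $\varepsilon$ so that all trains in a tree started from rest have dwell time $\tau_2$.

We argue by induction along the path from the root, whose input is the same in both trials. Suppose that the two inputs of a neuron satisfy $|\tilde t_n-t_n|=O(e^{-\nu t_n})$, after finitely many impulses are discarded. For large $n$, we have $\tilde T_n\ge T_n-1\ge\tau_0$. Thus $\tilde z_n\in\mathcal O$, whatever the earlier state, and each late impulse produces exactly one spike. Moreover,

$$e^{\nu t_n}|\tilde z_n-z_n|\le\tfrac12e^{\nu t_{n-1}}|\tilde z_{n-1}-z_{n-1}|+\tfrac12e^{\nu t_{n-1}}|\tilde T_n-T_n|.$$

The last term is bounded, so $|\tilde z_n-z_n|=O(e^{-\nu t_n})$. By (3), the output times obey the same estimate.

Finally, only finitely many spikes occur during the transient. Between impulses, $\ddot v$ is bounded, and $\dot v$ must fall from at least $\gamma$ to zero between two spikes. This completes the induction. ∎

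### Proof of Theorem 3

Use Lemma 3 with $b=T$, and take $\sigma_0\le\delta/4$. At a given layer, write $\xi_n=t_n-\bar t_n$. As long as $|\xi_n|\le2\sigma$ for all $n$, we have $u_n=\xi_n-\xi_{n-1}$. Then (3) and (22) give

$$\Big|\xi_n^+-\sum_kp_k\xi_{n-k}\Big|\le\sum_k(Ca)^{k+1}(\xi_{n-k}-\xi_{n-k-1})^2.\tag{26}$$

(a) We may assume $\sigma>0$. For large $T$, we have $d_0\le-\delta a/2$, so (6) holds. For each choice of sign, set

$$\tilde w_n=\frac{(1+\delta)\sigma\pm\xi_n}{\delta\sigma},\qquad w_n=\min\{1,\tilde w_n\}.$$

At the input, $w\equiv1$. Suppose that the claimed bound holds up to layer $J$. On these layers, $0\le\tilde w_n\le4/\delta$, and therefore

$$w_n\le\tilde w_n\le\frac4\delta w_n,\qquad\tilde w_n-w_n\le\frac4\delta w_n^2.\tag{27}$$

Since $\sum_kp_k=1$, (26) becomes

$$\Big|\tilde w_n^+-\sum_kp_k\tilde w_{n-k}\Big|\le\sigma\Big(Ca\,\tilde w_n^2+\sum_{k\ge1}(Ca)^k\tilde w_{n-k}^2\Big).$$

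If $w_n>1/2$, then (7) and (8) follow from $|w_n^+-w_n|\le Ca$, as in the proof of Theorem 1.

If $w_n\le1/2$, then $w_n=\tilde w_n$ and $w_n^+=\tilde w_n^+$, and (27) gives (8). It also gives (7), because

$$p_1\tilde w_{n-1}-C\sigma a\,\tilde w_{n-1}^2\ge\tfrac12p_1w_{n-1}$$

when $\sigma_0$ is small, independently of $T$. Lemma 2, applied to both signs, yields $|\xi_n|<(1+\delta)\sigma$ at layer $J+1$. The claim follows by induction.

(b) Consider intervals $T_n=T+(-1)^nu$. By uniqueness of the steady response, $z_n$ is 2-periodic. The output intervals therefore have the same form, with an amplitude $u^+$. By (22),

$$u^+=\Big(1+2\sum_k(-1)^kd_k\Big)u+O(u^2).$$

The multiplier equals $1+2r'(T)+O(a^2)$, which exceeds one for large $T$. Hence every sufficiently small nonzero $u$ eventually leaves a fixed neighborhood of zero.

The input can be chosen with jitter $|u|/2$, and the timing error at any layer is at least half the amplitude at that layer. This proves (b). ∎
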